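# Removing Backdoors When the Ground Truth Is a Neural Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Goldwasser, Shafer, Vafa and Vaikuntanathan showed that an untrusted model can sometimes be converted into one whose distribution is negligibly close, in total variation, to a distribution the attacker cannot influence. Their theorem needs uniform inputs, and labels close to a function whose nonzero Fourier coefficients are all large. They asked whether more natural distributions admit such a defense.

We give a polynomial-time black-box mitigator that is secure in this sense for every label distribution, and for every input distribution on the Boolean cube whose probabilities can be evaluated. For product and Markov inputs, its output is within $\varepsilon$ of the loss of the best one-hidden-layer neural network of polynomially bounded variation. The result extends to Gaussian inputs and to classification. The untrusted model must have inverse-polynomial excess loss. Assuming that learning parity with noise is hard, this requirement is necessary even for white-box defenders.

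The main new tool is a recursive amplification of security. We reduce one high-precision convex problem to a constant number of low-precision ones, and each level of recursion divides the attacker's influence by a polynomial factor.

## 1 Introduction

### 1.1 Research Question

A vendor who trains a model can plant a backdoor that the buyer cannot detect [GKVZ22, BRV26]. Goldwasser, Shafer, Vafa and Vaikuntanathan [GSVV24] proposed a defense that needs no detection. A *mitigator* queries the vendor's model $f$, draws clean labeled samples, and builds a new model. It is *total variation (TV) secure* if, for every sufficiently accurate $f$, its output is negligibly close in distribution to a canonical model that depends only on the population. No test, efficient or not, can then tell which $f$ was supplied.

Their TV-secure construction uses $f$ to find the large Fourier coefficients of the labels, and re-estimates them from clean samples. A gap in the spectrum ensures that every accurate $f$ yields the same list. Neural networks have no comparable discrete structure.

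**Example 1.1.** Suppose the labels follow $\sum_i c_i\phi_i(\langle w_i,x\rangle)$. Finding the directions $w_i$ from random samples can be intractable, so the defender must obtain them from $f$. At almost no cost in accuracy, the vendor can rotate a direction, split a neuron in two, or delete a weak one. Refitting the $c_i$ on clean data does not undo these choices.

The first open problem of [GSVV24] asks for broader and more natural families that admit mitigation. We study the following form of it.

> **Question 1.2.** Is efficient TV-secure mitigation possible when the ground truth is a neural network? Does security require any assumption on the labels?

### 1.2 Our Contributions

**Security for arbitrary labels.** Theorem 6.3 gives a TV-secure mitigator for every population on $\{0,1\}^n\times[-1,1]$ whose input probabilities $p(x)$ can be evaluated. Its output competes with every function $h$ for which $\sqrt p\,h$ has bounded nuclear norm across all prefix–suffix cuts.

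**Mitigation for neural networks.** Under product and Markov inputs, this class contains one-hidden-layer networks with arbitrary hidden weights and activations of bounded variation. It also contains decision trees, finite automata and the Fourier-heavy functions of [GSVV24]. No separation or nondegeneracy is assumed. Theorem 7.2 also covers continuous product inputs, such as Gaussians. Theorem 7.3 covers classifiers that threshold such a network with a margin, including DNF formulas and intersections of halfspaces.

**Necessity of the requirements.** Section 5 shows that negligible error is impossible without clean samples. Under the learning parity with noise (LPN) assumption, it also shows that retraining is infeasible and that the tolerated error of $f$ must be inverse polynomial.

These are feasibility results. The polynomials have very large degree, so on Fourier-heavy functions the parameters of [GSVV24] are better than ours. Our security error is negligible but not exponentially small, and our output is not itself a neural network.

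### 1.3 Related Works

**Provable backdoor defenses.** To our knowledge, the Fourier-heavy theorem of [GSVV24] is the only earlier efficient mitigator with negligible TV error. Their mitigators for linear and polynomial functions provide a weaker guarantee, which bounds how far the attacker can move a prediction. Christiano, Hilton, Lecomte and Xu [CHLX24] study a different game, in which the trigger is random.

**Tensor trains.** We use the tensor-train format [Ose11] and its tangent spaces [HRS12]. Lemma 6.1(a) is essentially the sweep of Cramer et al. [CPF+10], as analyzed for agnostic learning by Bakshi et al. [BBK+24, Appendix B]. Lemma 6.2 implements it by classical importance sampling, in the style of [Tan19]. That step provides no security, and our contribution lies in what follows it.

Sums of nuclear norms are standard tensor regularizers [THK10], and we smooth them as in [Nes05]. Bachmayr and Schneider [BS15, Lemma 3.3] show that shrinking singular values at one cut increases none at another. Our inequality (5) is an infinitesimal form of this fact.

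**Stability.** Replicability and TV indistinguishability [ILPS22, KKMV23] limit a learner's dependence on its random sample. We limit dependence on adversarial advice, and allow arbitrary dependence on the sample. Adding noise to covariance matrices is familiar from differential privacy [BDMN05].

## 2 Technical Overview

**Theorem (informal version of Theorems 6.3 and 7.2).** *Given clean samples and any model with a sufficiently small inverse-polynomial excess loss, one can sample in polynomial time, up to negligible TV error, the output of a fixed exponential-time trainer that sees only clean samples. For product and Markov inputs, that trainer competes with all one-hidden-layer networks of bounded variation.*

*Proof idea.* Let $\theta$ be the solution of a regularized least-squares problem for the true labels. From $f$ we can approximate $\theta$. If we round the approximation randomly, at a scale much coarser than its error, then any two choices of $f$ give outputs within TV distance $1/M$, for a large polynomial $M$. This is not yet negligible.

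Suppose that a fine approximation to $\theta$ could be computed from clean samples and $c$ *coarse* solutions to problems of the same kind, where $c$ is constant. We could then obtain the coarse solutions recursively and round the fine one. For two runs to disagree, one of the $c$ calls must disagree, and the rounding must then fail to reunite the runs. The error at depth $K$ therefore satisfies $t_K\le(c/M)\,t_{K-1}$, while the cost is $c^K$. Logarithmic depth gives negligible error in polynomial time.

It remains to find a family of problems with this self-reduction. We use a regularizer that is curved at every scale. Its key property (Lemma 6.4) is that any point with objective gap $\eta$ determines a subspace of polynomial dimension passing within $M\eta$ of $\theta$. Strong convexity alone would give only $O(\sqrt\eta)$. Inside that subspace, clean samples suffice. Outside it, only a small correction remains, and after rescaling, finding the correction is a problem of the original kind. A coarse solution to it reduces the gap by a factor of $M$, so constantly many rounds are enough.

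## 3 Preliminaries

Logarithms are to base 2. For a population $\mathcal D$ of pairs $(x,Y)$ with $|Y|\le1$, write $y_{\mathcal D}(x)=\mathbb E[Y\mid x]$. The *square loss* and *excess loss* are

$$L_{\mathcal D}(f)=\mathbb E(f(x)-Y)^2,\qquad \Delta_{\mathcal D}(f)=\mathbb E(f(x)-y_{\mathcal D}(x))^2=L_{\mathcal D}(f)-L_{\mathcal D}(y_{\mathcal D}).$$

An oracle for $f$ returns values in $[-1,1]$. It may be randomized, with independent answers of mean $f(x)$.

Vectors carry the Euclidean norm. We write $P_W$ for orthogonal projection onto $W$, and $W\ominus V=W\cap V^\perp$. Throughout, real arithmetic has unit cost, as in the real-valued results of [GSVV24]. We also allow uniform random reals, and diagonalization of symmetric matrices at polynomial cost.

To *estimate* a mean is to apply Lemma 8.1 to fresh samples. That lemma gives an idealized estimator that is accurate with probability one and can be simulated efficiently with exponentially small error. We analyze the idealized estimator, and account for the simulation at the end.

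## 4 Definition of Secure Backdoor Mitigation

**Definition 4.1.** A mitigator has oracle access to $f$, sample access to $\mathcal D$, and a security parameter $s$. It is *TV secure with tolerance $\varepsilon_0$ and error $\beta$* for a family of populations if each $\mathcal D$ in the family has a *canonical distribution* $\mathcal G_{\mathcal D}$ with the following property. For every $s$ and every $f$ with $\Delta_{\mathcal D}(f)\le\varepsilon_0$, the law of the output is within TV distance $\beta(s)$ of $\mathcal G_{\mathcal D}$.

Our accuracy statements hold with probability one under $\mathcal G_{\mathcal D}$. Since $\Delta_{\mathcal D}\le L_{\mathcal D}$, our mitigators also meet the TV definition of [GSVV24]. The sufficient condition $L_{\mathcal D}(f)\le\varepsilon_0$ can be tested from samples, while the excess-loss condition also admits noisy labels.

All our constructions have error

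$$\beta(s)=s^{-\log(n+\log s)}.\tag{1}$$

This is at most $s^{-\log\log s}$ for $s\geq 2$, so it is negligible uniformly in the dimension $n$.

## 5 Some Initial Observations

### 5.1 Negligible error requires clean samples

Let $\mathcal D_t$ have the constant label $t\in[-1,1]$. Consider a mitigator with tolerance $\varepsilon_0\le1$ that uses no labeled samples and whose canonical models have loss below 1.

If $|t-t'|\le\sqrt{\varepsilon_0}$, the oracle $f\equiv t$ is admissible for both $\mathcal D_t$ and $\mathcal D_{t'}$. Their canonical distributions are therefore within $2\beta(s)$. Those of $\mathcal D_{-1}$ and $\mathcal D_1$ have disjoint supports. Chaining gives $\beta(s)\ge\sqrt{\varepsilon_0}/6$ for every $s$. In particular, running a query learner on $f$ cannot answer Question 1.2.

### 5.2 Retraining is hard, and the tolerance must be small

A parity is a single neuron whose activation has variation $O(n)$. Matching our accuracy guarantee from samples alone would therefore solve LPN. A related reduction limits the tolerance.

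Let $m$ be a large power of two. Draw $(a,z)\in[m]\times\{0,1\}^{m^2}$ uniformly. Label it with $h(a,z)=\chi_{S_a}(z)$, flipped with probability $1/m$, where $\chi_S$ is the $\pm1$-valued parity on $S$.

The function $h$ is a network with $m$ neurons of variation $O(m^2)$. Neuron $i$ receives $\sum_{j\in S_i}z_j$ plus $m^2+1$ times the Hamming distance from $a$ to $i$. It outputs $(-1)^t$ on integers $0\le t\le m^2$, and zero on larger inputs.

**Proposition 5.1.** *Assume LPN in dimension $m^2$ with noise rate $1/m$ is hard. No polynomial-time mitigator for this family has tolerance $5/m$, error $0.01$ and canonical loss at most $0.01$. This holds even if it receives a circuit for $f$ and is promised $L_{\mathcal D}(f)\le5/m$.*

*Proof.* Embed an LPN instance with a uniform secret in a uniformly random block $i$, and choose the other $S_a$ uniformly. We can then sample $\mathcal D$. Let $f$ be zero on block $i$ and equal $h$ elsewhere. We have a circuit for $f$, and $L_{\mathcal D}(f)\le5/m$.

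A canonical model has loss at most $0.1$ on at least 90% of the blocks, and $i$ is independent of $\mathcal D$. So with probability at least $0.89$, the mitigator's output has loss at most $0.1$ on block $i$. Its sign then disagrees with $\chi_{S_i}$ on at most a $0.1+1/m$ fraction of that block. Self-correction of linear functions [BLR93] recovers $S_i$. ∎

## 6 Global Mitigation

Let $\mathcal D$ have marginal $p$ on $\{0,1\}^n$. Regard functions as vectors in $\mathbb R^{2^n}$, and put $y=\sqrt p\,y_{\mathcal D}$. Then $\|y\|\le1$ and $\Delta_{\mathcal D}(h)=\|\sqrt p\,h-y\|^2$.

### 6.1 Tensor-Train Preliminaries

For $1\le j\le n$, let $g_{(j)}$ be the matrix of $g$ with rows indexed by the first $j$ bits and columns by the rest. Let $\operatorname{rank}g$ be the largest rank of these matrices, and $\|g\|_*$ their largest nuclear norm. Thus $\|g\|\le\|g\|_*\le\sqrt{\operatorname{rank}g}\,\|g\|$.

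A vector of rank $r$ can be stored as a product $g(x)=A_1(x_1)\cdots A_n(x_n)$ of matrices of size at most $r\times r$. We then call it *explicit*. An explicit subspace is given by an explicit orthonormal basis. Linear combinations, inner products, singular value decompositions at a cut, and sampling proportionally to $g(x)^2$ all take time polynomial in $n$ and the ranks.

For every $r$, the truncation algorithm of [Ose11, Theorem 2.2] computes $g^\flat$ of rank at most $r$ with

$$\|g-g^\flat\|^2\le\sum_j\sum_{i>r}\sigma_i(g_{(j)})^2.\tag{2}$$

**Tangent spaces.** For $1\le j<n$, let $U_j$ and $W_j$ be the column and row spaces of $g_{(j)}$. Put $U_0=W_n=\mathbb R$ and

$$T(g)=\sum_{j=1}^n U_{j-1}\otimes\mathbb R^2\otimes W_j.$$

If $\operatorname{rank}g\le r$ with $r\geq1$, this space has dimension at most $2nr^2$, and its elements have rank at most $nr$.

Let $P_j$ project the prefix onto $U_j$, and let $Q_j$ project the suffix onto $W_j$. For every $\theta$,

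$$\operatorname{dist}(\theta,T(g))\le\sum_{j<n}\|(I-P_j)(I-Q_j)\theta\|.\tag{3}$$

Indeed, $\theta=P_{n-1}\theta+\sum_{j<n}(P_{j-1}-P_j)\theta$. The first term and each $(P_{j-1}-P_j)Q_j\theta$ lie in $T(g)$, and $P_{j-1}-P_j=P_{j-1}(I-P_j)$.

**The sweep.** Given $\|u\|\le1$ and a threshold $\zeta\in(0,1]$, set $U_0=\mathbb R$. For $j=1,\dots,n$:

1. Let $\Gamma_j$ be the compression of $u_{(j)}u_{(j)}^{\top}$ to $E_j=U_{j-1}\otimes\mathbb R^2$, in the product basis.
2. Obtain a symmetric $\tilde\Gamma_j$ within $\zeta^4/32$ of $\Gamma_j$ in every entry.
3. Let $U_j$ be spanned by the eigenvectors of $\tilde\Gamma_j$ with eigenvalue at least $\zeta^2/2$. Choose its basis by a fixed rule.

The output is $\ell=U_n$. The *noisy sweep* forms $\tilde\Gamma_j$ by adding independent uniform noise from $[-\zeta^4/32,\zeta^4/32]$ to each entry on or above the diagonal.

**Lemma 6.1.**

*(a) We have $\dim\ell\le1$, the elements of $\ell$ have rank at most $4/\zeta^2$, and $|\langle u-P_\ell u,h\rangle|\le n\zeta\|h\|_*$ for all $h$.*

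*(b) The noisy sweeps of $u$ and $u'$, including the representations of their outputs, have TV distance at most $2048\,n\zeta^{-8}\|u-u'\|$.*

*Proof.* (a) Inductively $\dim E_j\le8/\zeta^2$, so $\|\tilde\Gamma_j-\Gamma_j\|_{\rm op}\le\zeta^2/4$. The quadratic form $\Gamma_j$ is therefore at least $\zeta^2/4$ on unit vectors of $U_j$, and at most $\zeta^2$ on those of $E_j\ominus U_j$. As $\operatorname{tr}\Gamma_j\le1$, we get $\dim U_j\le4/\zeta^2$. As $\Gamma_n$ has rank at most one, $\dim\ell\le1$.

With $P_j$ projecting the prefix onto $U_j$, we have $u-P_\ell u=\sum_j(P_{j-1}-P_j)u$. Term $j$ has operator norm at most $\zeta$ at cut $j$. Duality of the operator and nuclear norms gives the claim.

(b) The matrices $\tilde\Gamma_j$ determine the output. If two runs agree before step $j$, corresponding entries of $\Gamma_j$ differ by at most $2\|u-u'\|$. Each noisy entry then contributes at most $32\zeta^{-4}\|u-u'\|$ to the distance. There are at most $64n\zeta^{-4}$ entries. ∎

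Call an explicit $F$ a *$\delta$-hint* if $\|F\|\le2$ and $|\langle y-F,h\rangle|\le\delta\|h\|_*$ for all $h$.

**Lemma 6.2.** *If $0<\delta\le1$ and $\Delta_{\mathcal D}(f)\le\delta^2/4$, a $\delta$-hint of rank $\operatorname{poly}(n/\delta)$ can be computed from $\operatorname{poly}(n/\delta)$ estimates, each to accuracy $1/\operatorname{poly}(n/\delta)$.*

*Proof.* Sweep $u=\sqrt p\,f$ with $\zeta=\delta/(2n+2)$. For basis vectors $e,e'$ of $E_j$, draw $(a,z)\sim p$, where $a$ is the prefix. Independently draw $a'$ with probability $e'(a')^2$. The variable

$$\frac{e(a)f(a,z)}{\sqrt{p(a,z)}}\cdot\frac{\sqrt{p(a',z)}\,f(a',z)}{e'(a')}$$

has mean $\Gamma_j(e,e')$ and second moment at most $\sum_{a,a',z}e(a)^2p(a',z)=1$. So the entries can be estimated.

For a unit vector $e$ and $x\sim p$, the variable $f(x)e(x)/\sqrt{p(x)}$ has mean $\langle u,e\rangle$ and second moment at most 1. Use it to find $F\in\ell$ within $\zeta$ of $P_\ell u$. Lemma 6.1(a) and $\|u-y\|\le\delta/2$ finish the proof. ∎

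Replacing $f(x)$ by the label $Y$ in the last estimator shows that **clean samples suffice to estimate $P_Wy$** for any explicit $W$. For Euclidean accuracy $\kappa$, estimate each coordinate to within $\kappa/\sqrt{\dim W}$.

### 6.2 Mitigation for Functions of Bounded Nuclear Norm

**Theorem 6.3.** *There is an absolute constant $C$ with the following property. Let $B\ge1$ and $0<\varepsilon\le1$. Let $p$ be a distribution on $\{0,1\}^n$ whose probabilities can be evaluated in polynomial time. There is a mitigator, running in time $\operatorname{poly}(n,B,1/\varepsilon,s)$, such that for every population $\mathcal D$ with marginal $p$:*

1. ***Security.*** *It is TV secure with tolerance $(\varepsilon/(2nB))^C$ and error (1).*
2. ***Accuracy.*** *With probability one, $g\sim\mathcal G_{\mathcal D}$ satisfies*
$$L_{\mathcal D}(g)\le\inf\{L_{\mathcal D}(h):\|\sqrt p\,h\|_*\le B\}+\varepsilon.$$

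**Parameters.** Let $N=\max(N_0,\lceil nB/\varepsilon\rceil)$, where $N_0$ is a sufficiently large absolute constant. Set

$$M=N^{20},\qquad\alpha=M^{-130},\qquad\kappa=M^{-132},\qquad\omega=2^{-N}.$$

Since $n\le N$, we may assume $M^{-256n-260}\ge2^{-N^2/2}$. We may also assume that $\omega$ is smaller than each fixed power of $1/N$ used below. From now on, $g^\flat$ denotes truncation to rank $N^{10}$.

**The regularizer.** Let $\mathcal S=\{2^{-t}:0\le t<N^2\}$, with least element $\nu_0$. Define

$$H_{j,\nu}(g)=\max_{\|G_{(j)}\|_{\rm op}\le1,\ \|G\|\le N^5}\Big(\langle G,g\rangle-\frac\nu2\|G\|^2\Big),\qquad R=N^{-4}\sum_{j=1}^n\sum_{\nu\in\mathcal S}H_{j,\nu}.$$

Each $H_{j,\nu}$ is convex. Its gradient is the maximizer $G$, which is the projection of $g/\nu$ onto a convex set and hence is $(1/\nu)$-Lipschitz. Also, $R$ is $N^4$-Lipschitz, and $0\le R(g)\le nN^{-2}\|g\|_*$.

Let $g_{(j)}=\sum_i\sigma_ia_ib_i^\top$ be a singular value decomposition. Von Neumann's trace inequality and a Lagrange multiplier for the constraint $\|G\|\le N^5$ give

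$$\nabla H_{j,\nu}(g)_{(j)}=\sum_i\min(\sigma_i/\tilde\nu,1)\,a_ib_i^\top\tag{4}$$

for some $\tilde\nu\ge\nu$. If the gradient has norm below $N^5$, then $\tilde\nu=\nu$. In particular, $R$ and $\nabla R$ are efficiently computable on explicit vectors.

**Tasks.** A *task* $\tau=(V,\mu,A,b)$ consists of an explicit subspace $V$, a scale $\mu\in(0,1]$, a vector $b\in V$, and a symmetric operator $A$. We require $I\preceq A\preceq I/\mu$, and $A=I/\mu$ on $V^\perp$. Thus $A$ is specified by a matrix on $V$. With $\Pi=I-P_V$, define

$$J(g)=R(g)+\tfrac12\langle g,Ag\rangle-\langle b+\Pi y,g\rangle,\qquad\theta=\arg\min J,\qquad u^*=\Pi\theta/\mu.$$

Write $\operatorname{gap}(g)=J(g)-J(\theta)$. A subspace $\ell$ *solves* $\tau$ if $\operatorname{dist}(\theta,V+\ell)\le M^{-7}\mu$.

For $0\le d\le n$, the task is *$d$-valid* if:

- $V$ is a sum of at most $d$ spaces $T(g)$ with $\operatorname{rank}g\le N^{10}$;
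- $\mu\ge M^{-256d}$;
- $\|\theta\|$ and $\|\nabla R(\theta)\|$ are at most $1+d/n$.

The *root task* is $(\{0\},1,I,0)$. Its minimizer satisfies $\theta+\nabla R(\theta)=y$ and $\langle\theta,\nabla R(\theta)\rangle\ge0$. Hence the root is $0$-valid.

For a valid task, $J$ is 1-strongly convex. Its smoothness constant and the norm of $b=\nabla R(\theta)+A\theta-\Pi y$ are at most $2^{\operatorname{poly}(N)}$. The minimizations below are over explicit affine subspaces of polynomial dimension, so the ellipsoid method performs them to accuracy $2^{-\operatorname{poly}(N)}$ in polynomial time.

**Subroutines.** The following two procedures use clean samples and never access $f$.

- $\mathrm{Fit}(\tau,W)$, for $W\supseteq V$. Estimate $P_{W\ominus V}y$ to within $\kappa$, and substitute the estimate for $\Pi y$ in $J$. Return a minimizer over $W$, up to additive error $\kappa^2\mu$.
- $\mathrm{Zoom}(\tau,g,\eta)$. Put $V'=V+T(g^\flat)$, $\Pi'=I-P_{V'}$ and $\mu'=M^4\eta$. Let $\hat y$ estimate $P_{V'\ominus V}y$ to within $\kappa$. Return
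$$\tau'=\big(V',\ \mu',\ A+(1/\mu'-1/\mu)\Pi',\ b+\hat y\big).$$

> **Algorithm 1: $\mathrm{Solve}_K^F(\tau)$**
>
> 1. If $K=0$, compute $u$ from the hint $F$ by Lemma 6.5, and go to step 5.
> 2. Set $\ell\leftarrow\mathrm{Solve}^F_{K-1}(\tau)$ and $g\leftarrow\mathrm{Fit}(\tau,V+\ell)$.
> 3. For $i=5,\dots,260$:
>    - $\tau'\leftarrow\mathrm{Zoom}(\tau,g,M^{-i}\mu)$;
>    - $\ell\leftarrow\mathrm{Solve}^F_{K-1}(\tau')$;
>    - $g\leftarrow\mathrm{Fit}(\tau,V'+\ell)$.
> 4. Set $u\leftarrow\Pi g/\mu$.
> 5. Return the noisy sweep of $u/4$ with threshold $M^{-16}$.

> **Algorithm 2: the mitigator.** Let $\delta=N^{-O(1)}$ be as in Lemma 6.5.
>
> 1. If $s<2^n$, compute a $\delta$-hint $F$ from $f$ by Lemma 6.2, and set $K=\lceil(\log s)/9\rceil$.
> 2. Otherwise, let $F$ estimate all of $y$ to within $\delta$ from clean samples, and set $K=n$.
> 3. Set $\ell\leftarrow\mathrm{Solve}^F_K(\text{root})$. Let $\hat g\in\ell$ estimate $P_\ell y$ to within $\kappa$.
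> 4. Output $x\mapsto\hat g(x)/\sqrt{p(x)}$, with value zero where $p(x)=0$.

We define $\mathcal G_{\mathcal D}$ as the output distribution when step 2 is taken and the estimates are idealized. It depends on neither $f$ nor $s$.

### 6.3 Proof of Theorem 6.3

#### 6.3.1 A small gap identifies a subspace

For fixed $\theta$, write $\mathrm{Br}(g)=R(g)-R(\theta)-\langle\nabla R(\theta),g-\theta\rangle$. Define $\mathrm{Br}_{j,\nu}$ from $H_{j,\nu}$ in the same way. These functions are nonnegative, and $\sum_{j,\nu}\mathrm{Br}_{j,\nu}=N^4\,\mathrm{Br}$.

**Lemma 6.4.** *Suppose $\|\theta\|\le2$ and $\|\nabla R(\theta)\|\le2$.*

*(a) $\|\theta-\theta^\flat\|\le N^6\nu_0$.*

*(b) If $\nu_0\le\eta\le N^{-4}$ and $\mathrm{Br}(g)\le\eta$, then $\operatorname{dist}(\theta,T(g^\flat))\le M\eta$.*

*Proof.* Let $j\le j'$. By (4), $\nabla H_{j,\nu}(\theta)$ is obtained from $\theta$ by applying a positive semidefinite operator $S$ to the first $j$ coordinates. Likewise, $\nabla H_{j',\nu'}(\theta)$ is obtained by applying a positive semidefinite $S'$ to the coordinates after $j'$. Hence

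$$\langle\nabla H_{j,\nu}(\theta),\nabla H_{j',\nu'}(\theta)\rangle=\langle\theta,(S\otimes I\otimes S')\theta\rangle\ge0.\tag{5}$$

Each of these gradients is therefore no longer than their sum. That is, $\|\nabla H_{j,\nu}(\theta)\|\le2N^4$ for all $j$ and $\nu$.

Next, for any vector $v$,

$$\|\nabla H_{j,\nu}(v)\|<N^5\text{ for all }j\quad\Longrightarrow\quad\|v-v^\flat\|\le N^6\nu.\tag{6}$$

Indeed, (4) gives $\sum_i\min(\sigma_i/\nu,1)^2<N^{10}$ at every cut. Fewer than $N^{10}$ singular values reach $\nu$, and the others have Euclidean norm at most $N^5\nu$. Now apply (2). Taking $v=\theta$ and $\nu=\nu_0$ proves (a).

For (b), recall the standard inequality for a convex function with $(1/\nu)$-Lipschitz gradient:

$$\|\nabla H_{j,\nu}(v)-\nabla H_{j,\nu}(\theta)\|^2\le2\,\mathrm{Br}_{j,\nu}(v)/\nu.\tag{7}$$

Choose $\nu\in\mathcal S$ with $N^4\eta\le\nu\le2N^4\eta$. Then (7) gives $\|\nabla H_{j,\nu}(g)\|\le2N^4+\sqrt2$, so (6) gives $\|g-g^\flat\|\le2N^{10}\eta$. Since $\mathrm{Br}$ is $2N^4$-Lipschitz, $\mathrm{Br}(g^\flat)\le5N^{14}\eta$.

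Fix a cut $j<n$, and write $\theta_{(j)}=\sum_i\sigma_ia_ib_i^\top$. Let $\bar P$ and $\bar Q$ project onto the orthogonal complements of the column and row spaces of $g^\flat_{(j)}$. By (4), $\bar P$ annihilates $\nabla H_{j,\nu}(g^\flat)_{(j)}$. So for every $\nu\in\mathcal S$, (7) yields

$$\sum_i\nu\min(\sigma_i/\nu,1)^2\,\|\bar Pa_i\|^2\le2\,\mathrm{Br}_{j,\nu}(g^\flat).$$

Each $\sigma_i\in[\nu_0,2]$ has a scale $\nu\in\mathcal S$ with $\sigma_i/2\le\nu\le\sigma_i$. Summing over the scales therefore gives

$$\sum_{\sigma_i\ge\nu_0}\sigma_i\|\bar Pa_i\|^2\le4\sum_\nu\mathrm{Br}_{j,\nu}(g^\flat).$$

The same holds with $\bar Qb_i$ in place of $\bar Pa_i$. The singular values below $\nu_0$ have Euclidean norm at most $N^5\nu_0$. By the triangle inequality and Cauchy–Schwarz,

$$\|\bar P\theta_{(j)}\bar Q\|\le4\sum_\nu\mathrm{Br}_{j,\nu}(g^\flat)+N^5\nu_0.$$

Now (3) bounds the distance by $20N^{18}\eta+N^6\nu_0\le M\eta$. ∎

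We record a consequence for valid tasks. Optimality gives $u^*=\Pi(y-\nabla R(\theta))$, and every element of $V$ has rank at most $N^{12}$. The vector $u^\circ=\Pi\theta^\flat/\mu$ thus has rank at most $2N^{12}$. Part (a) and $\mu\ge2^{-N^2/2}$ imply

$$\|u^*\|\le3,\qquad\|u^*-u^\circ\|\le\omega,\qquad\|u^\circ\|_*\le M.\tag{8}$$

These bounds do not deteriorate with the depth of the recursion.

#### 6.3.2 The base case

**Lemma 6.5.** *There is $\delta=N^{-O(1)}$ such that, given a valid task and a $\delta$-hint $F$, one can compute $u$ with $\|u-u^*\|\le\alpha$ in time $\operatorname{poly}(N,\operatorname{rank}F)$.*

*Proof.* For a vector $u$, let $g(u)$ minimize $J$ on $V+\mu u$. This point does not depend on $y$, because $\Pi y\perp V$. The gradient of $J$ there is orthogonal to $V$, so it equals

$$G(u)=\Pi\big(\nabla R(g(u))+u-y\big).$$

Monotonicity of $\nabla R$ gives $\langle\nabla J(g),g-\theta\rangle\ge\|\Pi(g-\theta)\|^2/\mu$. At $g=g(u)$ this reads

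$$\langle G(u),u-u^*\rangle\ge\|\Pi u-u^*\|^2.\tag{9}$$

We run gradient descent with $F$ in place of $y$. Set

$$\lambda=\frac{\alpha^2}{4M^2},\qquad\xi=\frac{\lambda\alpha^2}{80nM},\qquad m=\Big\lceil\frac{36}{\lambda\alpha^2}\Big\rceil,\qquad u_0=0.$$

At step $t$, compute $g_t$ close enough to $g(u_t)$ that $\nabla R$ changes by at most $\omega$. Put $G_t=\Pi(\nabla R(g_t)+u_t-F)$ and $v=u_t-\lambda G_t$. Sweep $v/5$ with threshold $\xi$ to get $\ell$. Let $u_{t+1}$ be $P_\ell v$, scaled down if necessary to have norm at most 4.

Inductively, $\|G_t\|\le M$, $\|v\|\le5$ and $\operatorname{rank}u_t\le4/\xi^2$. In particular, $\|\Pi u_t\|_*$ is bounded by a fixed power of $N$ that does not involve $\delta$. By (8) and the definition of a hint,

$$|\langle G_t-G(u_t),u_t-u^*\rangle|\le\delta(\|\Pi u_t\|_*+M)+10\omega.$$

Choose $\delta=N^{-O(1)}$ to make this at most $\alpha^2/8$. Lemma 6.1(a) and (8) also give

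$$\|P_\ell v-u^*\|^2-\|v-u^*\|^2\le2\langle v-P_\ell v,u^*\rangle\le10(n\xi M+\omega)\le\lambda\alpha^2/4.$$

Scaling into the ball cannot increase the distance to $u^*$. With (9) and $\lambda^2M^2=\lambda\alpha^2/4$, we obtain

$$\|u_{t+1}-u^*\|^2\le\|u_t-u^*\|^2-2\lambda\|\Pi u_t-u^*\|^2+\tfrac34\lambda\alpha^2.$$

Summing over $t<m$ shows that the average of $\|\Pi u_t-u^*\|^2$ is at most $\alpha^2/2$. Output the average of the vectors $\Pi u_t$. ∎

#### 6.3.3 From coarse solutions to a fine solution

**Lemma 6.6.** *Let $\tau$ be $d$-valid, let $d+K\le n$, and let $F$ be a $\delta$-hint. With probability one, the direct recursive calls of $\mathrm{Solve}^F_K(\tau)$ are on $(d+1)$-valid tasks, the vector $u$ satisfies $\|u-u^*\|\le\alpha$, and the output solves $\tau$.*

*Proof.* We start with three inequalities. Optimality of $\theta$ gives

$$\operatorname{gap}(g)=\mathrm{Br}(g)+\tfrac12\langle g-\theta,A(g-\theta)\rangle.$$

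Since $\mathrm{Br}$ is $2N^4$-Lipschitz and $A\preceq I/\mu$,

$$\operatorname{gap}(g+e)\le2\operatorname{gap}(g)+M\|e\|\qquad\text{whenever }\|e\|\le\mu.\tag{10}$$

Also $\|\Pi(g-\theta)\|^2\le2\mu\operatorname{gap}(g)$. So an estimation error $e\perp V$ with $\|e\|\le\kappa$ satisfies

$$|\langle e,g-\theta\rangle|\le\tfrac12\operatorname{gap}(g)+\kappa^2\mu.\tag{11}$$

Finally, $g=\mathrm{Fit}(\tau,W)$ satisfies $J(g)\le J(g')+\langle e,g-g'\rangle+\kappa^2\mu$ for such an $e$ and all $g'\in W$. Applying (11) twice gives

$$\operatorname{gap}(\mathrm{Fit}(\tau,W))\le3\min_{g'\in W}\operatorname{gap}(g')+6\kappa^2\mu.\tag{12}$$

We now induct on $K$. For $K=0$, Lemma 6.5 gives $\|u-u^*\|\le\alpha$. For $K\ge1$, the call in step 2 solves $\tau$. By (10) and (12), step 2 ends with $\operatorname{gap}(g)\le M^{-5}\mu$.

Suppose iteration $i$ begins with $\operatorname{gap}(g)\le\eta=M^{-i}\mu$. We show that it ends with gap at most $\eta/M$. Note that

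$$\kappa^2\mu\le\eta/M^4,\qquad M^{-256}\mu\le\mu'\le\mu/M,\qquad\nu_0\le\eta\le N^{-4}.$$

*The new minimizer has a small gap.* Put $c=1/\mu'-1/\mu$. Since $V'^\perp\subseteq V^\perp$, the tuple $\tau'$ is a task. Its objective is

$$J'(v)=J(v)+\tfrac c2\|\Pi'v\|^2-\langle e,v\rangle,$$

where $e\perp V$ is the estimation error in Zoom. Let $\theta'$ be its minimizer. Lemma 6.4(b) gives $\|\Pi'\theta\|\le M\eta$. From $J'(\theta')\le J'(\theta)$ and (11),

$$\operatorname{gap}(\theta')+c\|\Pi'\theta'\|^2\le\frac{M^2\eta^2}{\mu'}+2\kappa^2\mu\le\frac{2\eta}{M^2}.\tag{13}$$

*The new task is valid.* The conditions on $V'$ and $\mu'$ are immediate. Subtracting the two optimality conditions gives

$$\nabla R(\theta')-\nabla R(\theta)=e-A(\theta'-\theta)-c\,\Pi'\theta'.$$

By (13),

$$\|\theta'-\theta\|\le\|A(\theta'-\theta)\|\le\sqrt{2\operatorname{gap}(\theta')/\mu}\le2/M,\qquad\|c\,\Pi'\theta'\|^2\le2/M^6.$$

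So the minimizer and its $R$-gradient each move by at most $4/M\le1/n$. Hence $\tau'$ is $(d+1)$-valid.

*The gap shrinks.* By induction, $V'+\ell$ contains a point within $M^{-7}\mu'=M^{-3}\eta$ of $\theta'$. By (10) and (13), that point has gap at most $5\eta/M^2$. By (12), the iteration ends with gap at most $\eta/M$.

After the last iteration, $\operatorname{gap}(g)\le M^{-261}\mu$. Thus $\|u-u^*\|^2\le2M^{-261}\le\alpha^2$.

*Rounding.* For every $K\geq0$, we now have $\|u\|\le4$ and $\|u-u^\circ\|\le2\alpha$. Lemma 6.1(a) shows that the output $\ell$ satisfies

$$\|u-P_\ell u\|^2=\langle u-P_\ell u,u\rangle\le4nM^{-16}\cdot M+8\alpha\le5nM^{-15}.$$

Therefore $\operatorname{dist}(u^*,\ell)\le M^{-7}$. Since $\theta\in V+\mu u^*$, the output solves $\tau$. ∎

#### 6.3.4 Security amplification

**Lemma 6.7.** *Let $\tau$ be $d$-valid and $K\le K'\le n-d$. For any two $\delta$-hints $F$ and $F'$,*

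$$\mathrm{TV}\big(\mathrm{Solve}^F_K(\tau),\ \mathrm{Solve}^{F'}_{K'}(\tau)\big)\le(257/M)^K.$$

*Proof.* We induct on $K$, the case $K=0$ being trivial. For $K\ge1$, both executions follow steps 2–4. They differ only in how their 257 recursive calls are answered.

As long as their histories agree, we can give them the same estimates, and their next call is on the same $(d+1)$-valid task. By induction and a union bound, the executions can be coupled so that their vectors $u,u'$ differ with probability at most $257(257/M)^{K-1}$.

If $u=u'$, we use the same noise in step 5. If $u\ne u'$, Lemma 6.6 still places both within $\alpha$ of $u^*$. Conditionally on $u$ and $u'$, Lemma 6.1(b) then couples the final sweeps so that they differ with probability at most

$$2048\,nM^{128}\cdot\alpha/2\le1/M.$$

Multiplying the two probabilities proves the lemma. ∎

#### 6.3.5 Completing the proof

*Accuracy.* Suppose $\|\sqrt p\,h\|_*\le B$. Then $R(\sqrt p\,h)\le nB/N^2\le\varepsilon/N$, so the root minimizer satisfies

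$$\|\theta-y\|^2\le\Delta_{\mathcal D}(h)+2\varepsilon/N.$$

Also $\|\theta-y\|=\|\nabla R(\theta)\|\le1$. Since $\ell$ solves the root task, the output has excess loss at most

$$\|\hat g-y\|^2\le(\|\theta-y\|+M^{-7})^2+\kappa^2\le\Delta_{\mathcal D}(h)+\varepsilon.$$

*Security.* For $s\ge2^n$, the idealized output has law $\mathcal G_{\mathcal D}$. For $s=1$ there is nothing to prove. Otherwise, condition on the hints of the actual and canonical executions. Lemma 6.7 with $K'=n$ bounds their distance by

$$N^{-19K}\le s^{-2\log N}\le\beta(s)/2.$$

The tolerance is $\delta^2/4=N^{-O(1)}$, which is at least $(\varepsilon/(2nB))^C$ for a suitable $C$.

*Running time.* By validity and Lemma 6.1(a), all dimensions and ranks in the recursion are bounded by one fixed polynomial in $N$ and $\operatorname{rank}F$. For $s<2^n$ there are $O(257^K)=O(s)$ calls. For $s\ge2^n$, both the number of calls and $\operatorname{rank}F$ are $2^{O(n)}=s^{O(1)}$.

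Finally, simulate each of the polynomially many estimates by Lemma 8.1, with total error at most $\beta(s)/2$. If a failed simulation makes a step undefined or exceeds the time bound, output zero. This proves Theorem 6.3. ∎

## 7 Mitigation for Neural Networks

Let $\mathrm{Net}_B$ consist of the functions $\int\mathbf 1_H(x)\,dm(H)$, where $m$ is a signed measure of total variation at most $B$ on open and closed halfspaces. We count the whole space as a halfspace. This is Barron's variation class [Bar92].

Writing each activation as a mixture of steps shows that $\sum_ic_i\phi_i(\langle w_i,x\rangle)$ belongs to $\mathrm{Net}_B$ for

$$B=\sum_i|c_i|\big(\sup|\phi_i|+\text{total variation of }\phi_i\big).$$

Only the range of $\langle w_i,x\rangle$ matters. Thus $B$ is polynomial for polynomial-size sigmoid and threshold networks with arbitrary hidden weights and polynomial output weights. It is also polynomial for polynomial-size ReLU networks on the cube with polynomial weights.

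### 7.1 Regression

Call $p$ a *$q$-state source* if, at every cut, the conditional law of the suffix given the prefix takes at most $q$ values. Product distributions have $q=1$, and Markov chains of order $k$ have $q\le2^k$.

Let $\gamma(h)$ be the supremum of the nuclear norm of $\operatorname{diag}(\sqrt\pi)\,h_{(j)}\operatorname{diag}(\sqrt{\pi'})$ over all cuts $j$ and probability vectors $\pi,\pi'$. This is a norm.

**Lemma 7.1.** *For a $q$-state source, $\|\sqrt p\,h\|_*\le\sqrt q\,\gamma(h)$. Moreover:*

*(a) $\gamma(h)\le1$ if $h=\prod_jh_j(x_j)$ with all $|h_j|\le1$.*

*(b) $\gamma(h)\le\sqrt w$ if $|h|\le1$ and $h$ is computed by an automaton with $w$ states that reads the bits in order.*

*(c) $\gamma(h)\le(n+2)B$ if $h\in\mathrm{Net}_B$.*

*Proof.* Split the rows according to the state of the source. Each part has nuclear norm at most $\sqrt{\Pr[\text{state}]}\,\gamma(h)$, and these square roots sum to at most $\sqrt q$.

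In (a) and (b), the weighted matrix has Frobenius norm at most 1, and rank at most 1 and $w$ respectively.

For (c), a halfspace at a cut has the form $\mathbf 1[\phi(a)>\psi(z)]$ or $\mathbf 1[\phi(a)\ge\psi(z)]$. Replace the values of $\phi$ and $\psi$ by their ranks in a common ordering, written with $n+1$ bits. Split the comparison according to the first differing bit, with one further case for equality. Each of the $n+2$ resulting matrices is a union of rectangles $X_i\times Z_i$ with disjoint rows and disjoint columns. Its weighted nuclear norm is $\sum_i\sqrt{\pi(X_i)\pi'(Z_i)}\le1$. ∎

By (a), Theorem 6.3 applies to decision trees of polynomial size and to functions of polynomial Fourier $\ell_1$ norm. The latter include the Fourier-heavy functions of [GSVV24].

**Theorem 7.2.** *Suppose the input distribution is either*

1. *a $q$-state source on $\{0,1\}^n$ with efficiently computable probabilities, or*
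2. *a product distribution on $\mathbb R^n$ with continuous coordinate distribution functions, where these functions and their quantiles are efficiently computable. In this case put $q=1$.*

*For $B\ge1$ and $0<\varepsilon\le1$, there is a mitigator running in time $\operatorname{poly}(n,q,B,1/\varepsilon,s)$ that is TV secure for all label distributions, with tolerance $(\varepsilon/(2nqB))^{O(1)}$ and error (1). Its canonical models satisfy*

$$L_{\mathcal D}(g)\le\inf_{h\in\mathrm{Net}_B}L_{\mathcal D}(h)+\varepsilon.$$

*Proof.* The first case follows from Theorem 6.3 and Lemma 7.1.

In the second case, take the least $k$ with $B\sqrt{n2^{-k}}\le\varepsilon/6$. Divide each coordinate into $2^k$ intervals of equal probability. The cell containing $x$ is then a uniform string of $nk$ bits. Answer a query to a cell by evaluating $f$ at a random point of that cell. By Jensen's inequality, this does not increase the excess loss.

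A halfspace is monotone after reflecting some coordinates. It is therefore nonconstant on at most one cell along each diagonal of the grid, and so on at most an $n2^{-k}$ fraction of the cells. For $h\in\mathrm{Net}_B$, let $\bar h$ evaluate $h$ at the coordinatewise median of the cell. Then $\|h-\bar h\|_{L^2}\le\varepsilon/6$. We may assume $L_{\mathcal D}(h)\le1$, since $0\in\mathrm{Net}_B$. Hence $L_{\mathcal D}(\bar h)\le L_{\mathcal D}(h)+\varepsilon/2$.

A cut passes through the bits of at most one coordinate. Split the columns according to the remaining bits of that coordinate. On each part, a discretized halfspace is a comparison matrix as in Lemma 7.1(c). So $\gamma(\bar h)\le2^k(nk+2)B$. Apply Theorem 6.3 with accuracy $\varepsilon/2$. ∎

### 7.2 Classification

The absence of label assumptions in Theorem 7.2 lets us apply it to reweighted labels. We use this to boost, as Jackson [Jac97] did with Fourier search.

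**Theorem 7.3.** *For the input distributions of Theorem 7.2, there is $\varepsilon_0=(\varepsilon/(2nqB))^{O(1)}$ with the following property. Suppose $Y\in\{\pm1\}$, and some $h\in\mathrm{Net}_B$ has $\Pr[Yh(x)<1]\le\varepsilon_0$. Given any classifier $f$ with $\Pr[f(x)\ne Y]\le\varepsilon_0$, a mitigator running in time $\operatorname{poly}(n,q,B,1/\varepsilon,s)$ outputs a classifier within TV distance (1) of a canonical distribution. Canonical classifiers have error at most $\varepsilon$.*

Intersections of $k$ halfspaces, majorities of $k$ halfspaces and $k$-term DNF formulas all satisfy the hypothesis with $B=O(k)$.

*Proof.* Let $w(t)=\min(1,\max(0,1-t))$ and $\Psi(t)=\int_t^\infty w$. Start with $G=0$.

In each round, estimate $\Pr[YG(x)\le0]$ to within $\varepsilon/4$. If the estimate is at most $3\varepsilon/4$, output $\operatorname{sign}G$. Otherwise, apply Theorem 7.2 with accuracy $\varepsilon^2/(32B^2)$ to the labels $Y'=Yw(YG(x))$ and the oracle $f\cdot w(fG)$. This oracle has square loss at most $4\varepsilon_0$. Add the resulting model $g$ to $G$.

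First suppose that the estimates are idealized and each call returns a canonical model. This process does not depend on $f$ or $s$, and it defines the canonical distribution.

In a round that does not stop, $\mathbb E\,w(YG)\ge\varepsilon/2$. Since $|h|\le B$,

$$\mathbb E[Y'h]\ge\varepsilon/2-(1+B)\varepsilon_0\ge\varepsilon/4.$$

So $\varepsilon h/(4B^2)$ improves on the zero predictor by at least $\varepsilon^2/(16B^2)$ in square loss. It follows that $2\mathbb E[Y'g]-\mathbb Eg^2\ge\varepsilon^2/(32B^2)$. As $\Psi'=-w$ is 1-Lipschitz,

$$\mathbb E\Psi(Y(G+g))\le\mathbb E\Psi(YG)-\mathbb E[Y'g]+\tfrac12\mathbb Eg^2\le\mathbb E\Psi(YG)-\frac{\varepsilon^2}{64B^2}.$$

The potential is nonnegative and starts at $1/2$. There are therefore at most $r=\lceil32B^2/\varepsilon^2\rceil$ calls.

The actual mitigator stops after at most $r$ calls, and gives each the security parameter $2rs$. Coupling the calls in order gives total error at most $r\beta(2rs)\le\beta(s)/2$. Simulating the stopping estimates contributes at most another $\beta(s)/2$. ∎

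## 8 Mean Estimation with Probability One

Definition 4.1 requires a single canonical distribution for all $s$. The following estimator makes this possible.

**Lemma 8.1.** *Let $\mathbb EZ^2\le1$ and $0<\kappa\leq1$. From independent copies of $Z$, one can compute $a_1,a_2,\dots$, obtaining $a_t$ in time $\operatorname{poly}(t/\kappa)$, with two properties. The limit $a_\infty$ exists and satisfies $|a_\infty-\mathbb EZ|\le\kappa$ almost surely. Also, $\Pr[a_t\ne a_\infty]\le2^{1-t}$.*

*Proof.* Let $m_t$ be a median-of-means estimate with accuracy $e_t=\kappa/(4t^2)$ and failure probability $2^{-t}$. Put $r_1=0$ and $r_{t+1}=r_t+e_t+e_{t+1}$. Let $a_1=m_1$, and let $a_{t+1}$ be the point of $[m_{t+1}-r_{t+1},\,m_{t+1}+r_{t+1}]$ nearest to $a_t$.

If $m_t,m_{t+1},\dots$ are all accurate, the intervals increase from step $t$ onward, so the sequence is constant from then on. Its error is at most $r_t+e_t\le2\sum_ie_i<\kappa$. This event has probability at least $1-2^{1-t}$, and almost surely it occurs for some $t$. ∎

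## 9 Future Directions

Proposition 5.1 forces an inverse-polynomial tolerance, but its exponent is far from ours. Closing this gap is the main obstacle to a practical version of the method. We also do not know whether error $2^{-s}$ is achievable in polynomial time at a fixed tolerance.

The coupling in Lemma 6.7 needs only a stable rounding procedure and a self-reduction from one fine solution to constantly many coarse ones. It would be useful to know which other model classes have such a reduction, and whether knowledge of the input distribution can be weakened.
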